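# COUNTING WITH A LARGE MARGIN: A SHARP THRESHOLD AT 1/7 FOR EXACT FACTORIZATION AND PRIVATE HALFSPACE QUERIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A concept class with constant margin can still have a large factorization norm, and so be hard to count privately. We determine exactly which margins rule this out. Every class with margin $\gamma>1/7$ is computed exactly by an inner product of sparse integer vectors, with sparsity depending only on $\gamma$. It therefore has bounded factorization norm, embeds into halfspaces of bounded dimension, and can be counted privately with bounded error. At margin $1/7$ the factorization norm is unbounded. We then treat halfspace counting on arbitrary data, where points inside the margin may be counted or ignored. Above the threshold we give a pure $\epsilon$-differentially private mechanism for $n$ points with additive error $O(\epsilon^{-1}\log^2 n)$, no multiplicative error, and no dependence on the dimension. Below it, even approximate privacy forces error $\exp((\log n)^{\Omega(1)})$. The results extend to asymmetric margins, where the threshold becomes an explicit curve.

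## 1. INTRODUCTION

A large margin lets a learner ignore the dimension of its feature space. The margin constrains inner products only through inequalities, however, and some tasks need an exact representation. Private counting is one of them, since a small bias on each of $n$ points adds up to an error of order $n$. The relevant exact measure is the factorization norm $\gamma_2$. Recent work shows that classes with a small constant margin can have very large $\gamma_2$ (Göös et al., 2025; Goh and Hatami, 2026). This leaves the question of how large a margin must be before it forces an exact representation.

A related question arises in private range counting. Blum et al. (2008) relaxed halfspace queries by allowing points near the boundary to be counted either way. For relaxed range counting in high dimension, Andoni et al. (2023) observed that known mechanisms have error either polynomial in $n$ or exponential in the dimension. They reduced the power of $n$, at the cost of a multiplicative error. It is natural to ask when polylogarithmic additive error alone is achievable.

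We show that both questions have the same threshold. Suppose that points and queries have norm at most one, that inner products of at least $s$ must be counted, and that those of at most $t$ must not be. Let $\psi$ be the convex envelope of $u\mapsto u^3$ on $[-1,1]$. The favorable region is

$$t<\psi(s)\qquad\text{and}\qquad -s<\psi(-t).$$

For a symmetric margin $s=-t=\gamma$ this reads $\gamma>1/7$.

Our main tool is a structure theorem that does not involve privacy. In the favorable region, any set of queries has a sparse exact representation whose mistakes weigh at most a constant times the heaviest margin slab, under every measure at once. A concept class has empty slabs, so there are no mistakes. In a database, points in a slab widen the interval of acceptable answers, which leaves room to correct the mistakes.

We review earlier work next and fix definitions in Section 2. Section 3 proves the structure theorem. Sections 4 and 5 build the mechanism, first on finite domains and then in any dimension. Section 6 proves the lower bounds, and Section 7 lists what remains open.

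### 1.1. Related Work

*1.1.1. Margin and Exact Complexity.* Linial et al. (2007) compared margin, dimension and $\gamma_2$ for sign matrices. Constant margin is equivalent to constant randomized communication cost (Linial and Shraibman, 2009). Adjacency in the hypercube has constant cost, yet it has unbounded $\gamma_2$ and cannot be decided with boundedly many equality tests (Hambardzumyan et al., 2023; Harms et al., 2022). For $N\times N$ matrices of constant cost, Göös et al. (2025) obtained $\gamma_2=\exp(\Omega(\sqrt{\log N}))$. Goh and Hatami (2026) and Adibelli and Tomon (2026) obtained polynomial growth. These results do not locate the margin at which the failure begins.

Random projection embeds a class of margin $\gamma$ in dimension $O(\gamma^{-2}\log N)$. For partial matrices, growth with $N$ is unavoidable (Hatami et al., 2023). We remove it for total matrices with $\gamma>1/7$.

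*1.1.2. Private Range Counting.* General query release has error about $\sqrt n$ (Hardt and Rothblum, 2010), and exact halfspace counting needs polynomial error (Muthukrishnan and Nikolov, 2012). With relaxed boundaries, Huang and Yi (2021) obtain logarithmic error in fixed dimension. For Euclidean balls whose radius is relaxed by a factor $c$, Andoni et al. (2023) obtain additive error $n^{\rho+o(1)}$, where $\rho=4c^2/(c^2+1)^2$, together with a multiplicative factor $1-o(1)$. Aumüller et al. (2025) simplify and refine their construction.

Ghazi et al. (2025) answer arbitrary counting queries with relative error $\zeta$ and polylogarithmic additive error. The total error can then be $\zeta n$. We use a guarantee of this kind only for correction terms.

*1.1.3. Origins of the Techniques.* Our three-step inequality is a pointwise relative of Markov type (Ball, 1992). The covering argument is a finite geometric analogue of the model-theoretic fact that stable structures without pseudoplanes are weakly normal (Hrushovski and Pillay, 1987). Goh and Hatami (2025) use averaging and norm decrements to decompose matrices that already have bounded $\gamma_2$.

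Publishing data-independent random Fourier features (Rahimi and Recht, 2008) alongside a private response is a device of Rubinstein et al. (2009). Our hard instances shorten the hypercube by Reed–Muller codes, in the manner of Barak et al. (2012). They are analyzed by a reconstruction argument in the tradition of Dinur and Nissim (2003).

## 2. BACKGROUND & DEFINITIONS

Let $\mathbb B$ be the unit ball of a real Hilbert space. A *database* is a sequence of $n\ge2$ points of $\mathbb B$, and $\mu(S)$ is the number of its entries in $S$. Two databases are *neighbors* if they differ in one entry. Logarithms are natural unless marked otherwise.

**Definition 1.** A mechanism $M$ is *$(\epsilon,\delta)$-differentially private* if $\Pr(M(D)\in O)\le e^\epsilon\Pr(M(D')\in O)+\delta$ for all neighbors $D,D'$ and all events $O$. When $\delta=0$ we call it *$\epsilon$-private*.

We use the Laplace mechanism and adaptive composition (Dwork et al., 2006), and the exponential mechanism (McSherry and Talwar, 2007).

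Fix $-1<t<s<1$ and put $\gamma=(s-t)/2$. A query $q\in\mathbb B$ has a positive side, a negative side and a *slab*:

$$P_q=\{x:\langle x,q\rangle\ge s\},\qquad N_q=\{x:\langle x,q\rangle\le t\},\qquad A_q=\{x:t<\langle x,q\rangle<s\}.$$

**Definition 2.** An answer $a$ to $q$ has *error at most $E$* if

$$\mu(P_q)-E\le a\le\mu(P_q)+\mu(A_q)+E.$$

A mechanism whose response determines an answer to every query is *$(E,\beta)$-accurate* if, for each database and each query, this holds with probability at least $1-\beta$.

**Definition 3.** Let $\psi(u)=u^3$ for $u\ge1/2$ and $\psi(u)=(3u-1)/4$ for $u\le1/2$. The pair $(s,t)$ is *wide* if $t<\psi(s)$ and $-s<\psi(-t)$. It is *narrow* if $t>\psi(s)$ or $-s>\psi(-t)$.

Both conditions are open, and $\psi(u)\le u$ on $[-1,1]$. Negating the queries and replacing $(s,t)$ by $(-t,-s)$ exchanges the two sides and preserves both conditions. We call this *reflection*.

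An *instance* is a pair of finite sets $X,Q\subset\mathbb B$. Within an instance, $P_q,N_q,A_q$ denote subsets of $X$. For a nonnegative measure $\mu$ on $X$ write

$$\|\mu\|_Q=\max_{q\in Q}\mu(A_q).$$

The instance is *total* if all its slabs are empty, and its *matrix* is then $\mathbf 1[x\in P_q]$. A finite concept class has *margin $\gamma$* if it is the matrix of a total instance with $s=-t=\gamma$.

**Definition 4.** A matrix $G$ on $X\times Q$ is *$b$-sparse* if $G(x,q)=\langle u(x),v(q)\rangle$ for vectors $u(x)\in\{0,1\}^I$ and $v(q)\in\{0,\pm1\}^I$ with at most $b$ nonzero entries each. The norm $\gamma_2(G)$ is the least value of $\max_x\|u(x)\|\cdot\max_q\|v(q)\|$ over all real factorizations.

A $b$-sparse matrix has $\gamma_2\le b$. If $G$ is $b$-sparse and $G'$ is $b'$-sparse, then $G\pm G'$ is $(b+b')$-sparse and their entrywise product is $bb'$-sparse. These follow by concatenating and by tensoring the factors.

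## 3. SPARSE FACTORIZATION FOR WIDE MARGINS

We first cover each positive side by a few sets, in such a way that each point lies in few sets. Through Lemma 9, fix an instance, assume $t<\psi(s)$, and define

$$\eta=\frac{\psi(s)-t}{2}\le\gamma,\qquad \operatorname{cap}(z)=\{x:\langle x,z\rangle\ge\|z\|^2-\eta\}.$$

The threshold enters through the next inequality. In its application, $\langle z_i,q_j\rangle$ is the mean inner product between the ends of a three-step path from $q_j$ to $x$ to $q_i$ to another point of $P_{q_i}$.

**Lemma 5.** *Let $x,q_i,z_i\in\mathbb B$ satisfy $\langle x,q_i\rangle\ge s$, $\langle z_i,q_i\rangle\ge s$ and $x\in\operatorname{cap}(z_i)$ for $i=1,\dots,K$. Then*

$$\frac1{K^2}\sum_{i,j}\langle z_i,q_j\rangle\ge t+\eta.$$

*Proof.* Let $\mathbb E$ average over $i$, and put $\bar z=\mathbb Ez_i$, $\bar q=\mathbb Eq_i$ and $\lambda=\max\{s,1/2\}$. Define $u_i=z_i-\lambda q_i$ and $v=\bar q-\lambda x$. Since $\lambda\ge1/2$,

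$$\mathbb E\left[\langle u_i,v\rangle+\lambda\|u_i\|^2+\lambda\|v\|^2\right]\ge0.$$

On expanding, the terms in $\|\bar q\|^2$ cancel and leave

$$\langle\bar z,\bar q\rangle\ge\lambda\,\mathbb E\big[\langle x,z_i\rangle-\|z_i\|^2\big]+\lambda^2\langle x,\bar q\rangle+2\lambda^2\,\mathbb E\langle z_i,q_i\rangle-\lambda^3\big(\|x\|^2+\mathbb E\|q_i\|^2\big).$$

The right side is at least $-\eta+3\lambda^2s-2\lambda^3=\psi(s)-\eta=t+\eta$. □

Call a probability measure $\pi$ on $\mathbb B$ *$\theta$-flat* if $\operatorname{Var}_{y\sim\pi}\langle y,u\rangle\le\theta$ for all $u\in\mathbb B$. Its *center* is its mean.

**Lemma 6.** *Let $\theta\in(0,1)$ and $c(\theta)=(\theta^2/8)^{8/\theta^2}$. Every finitely supported probability measure on $\mathbb B$ becomes $\theta$-flat when conditioned on some set of mass at least $c(\theta)$.*

*Proof.* Suppose $\pi$ has center $z$, and $Y=\langle y-z,u\rangle$ has variance above $\theta$ for some $u\in\mathbb B$. Since $|Y|\le2$, we have $\mathbb E|Y|>\theta/2$. Split the support into $S_+=\{Y>0\}$ and $S_-=\{Y\le0\}$, with conditional centers $z_\pm$. Then

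$$\sum_\pm\pi(S_\pm)\big(\|z_\pm\|^2-\|z\|^2\big)=\sum_\pm\pi(S_\pm)\|z_\pm-z\|^2\ge(\mathbb E|Y|)^2>\theta^2/4.$$

One summand on the left is at least $\theta^2/8$. Both of its factors are at most one, so both are at least $\theta^2/8$. Condition on that part and repeat. The squared norm of the center never exceeds one, so this happens at most $8/\theta^2$ times. □

A *$\theta$-witness* is a $\theta$-flat probability measure $\pi$ on $X$ with $\|\pi\|_Q\le\theta$. Its *pattern* is $T(\pi)=\{q\in Q:\pi(P_q)\ge3/4\}$. Set

$$\ell=\gamma^2/8,\qquad\kappa=\eta/8,\qquad\theta_0=\eta^4/256,\qquad\theta_{k+1}=\kappa\theta_k/2.$$

**Lemma 7.** *A $\theta_0$-witness with center $z$ gives $\operatorname{cap}(z)$ mass at least $3/4$. Two $\theta_0$-witnesses with different patterns have centers at distance at least $\gamma$.*

*Proof.* By Chebyshev's inequality, the mass outside the cap is at most $\theta_0/\eta^2<1/4$.

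Fix $q\in Q$. Apart from mass $4\theta_0/\gamma^2+\theta_0<1/4$, the points $y$ lie outside $A_q$ and satisfy $|\langle y-z,q\rangle|\le\gamma/2$. The slab has width $2\gamma$, so these points are all on one side of it. Thus $q\in T(\pi)$ implies $\langle z,q\rangle\ge s-\gamma/2$, and $q\notin T(\pi)$ implies $\langle z,q\rangle\le t+\gamma/2$. The two bounds differ by $\gamma$. □

Let $\mathcal W_k$ be the set of $\theta_k$-witnesses whose center has squared norm less than $k\ell$. Note that $\mathcal W_0$ is empty.

**Lemma 8.** *Suppose that no member of $\mathcal W_k$ is supported on $R\subseteq X$. Then the witnesses $\pi\in\mathcal W_{k+1}$ with $\pi(R)\ge\kappa$ have fewer than $M_k=2/c(\theta_{k+1})$ different patterns.*

*Proof.* Suppose there are at least $M_k$ such witnesses $\pi_i$ with different patterns. Apply Lemma 6 to the uniform measure on their centers $z_i$. This gives an index set $I$ with $|I|\ge2$ on which the centers are $\theta_{k+1}$-flat.

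Let $\pi$ be the average of the $\pi_i$ over $i\in I$, with center $z$. Then $\pi(R)\ge\kappa$ and $\|\pi\|_Q\le\theta_{k+1}$. By the law of total variance, $\pi$ is $2\theta_{k+1}$-flat. By Lemma 7,

$$\|z\|^2=\mathbb E_i\|z_i\|^2-\tfrac12\mathbb E_{i,j}\|z_i-z_j\|^2<(k+1)\ell-\gamma^2/4=(k-1)\ell.$$

Let $\pi'$ be $\pi$ conditioned on $R$, with center $z'$. For every $u\in\mathbb B$ we have $\mathbb E_{\pi'}\langle y-z,u\rangle^2\le2\theta_{k+1}/\kappa=\theta_k$, and also $\|\pi'\|_Q\le\theta_k$. So $\pi'$ is a $\theta_k$-witness and $\|z'-z\|\le\sqrt{\theta_k}$. Since $2\sqrt{\theta_k}\le\ell$, we get $\|z'\|^2\le\|z\|^2+2\sqrt{\theta_k}<k\ell$. Thus $\pi'\in\mathcal W_k$, a contradiction. □

We also need the sunflower lemma (Erdős and Rado, 1960). For all $a,K$ there is a $K'$ such that any sequence of $K'$ sets of size at most $a$ has a subsequence of length $K$ whose pairwise intersections all equal one set, the *core*. Repeated sets are allowed.

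**Lemma 9.** *There is a constant $m=m(s,t)$ such that every instance admits an indexed family $\mathcal S$ of subsets of $X$ and lists $L_q\subseteq\mathcal S$ with these properties:*

1. *each member of $\mathcal S$ is contained in $P_q$ for some $q\in Q$;*
2. *each point lies in at most $m$ members, and each list has at most $m$ members;*
3. *$\mu(P_q\setminus\bigcup L_q)\le m\|\mu\|_Q$ for every $q\in Q$ and every measure $\mu$.*

*Proof.* Start with empty lists, and write $R_q=P_q\setminus\bigcup L_q$ for the current residual. We run stages $k=0,\dots,J-1$, where $J=\lfloor1/\ell\rfloor+1$. At the start of stage $k$ we maintain two invariants:

- No $R_q$ supports a member of $\mathcal W_k$.
- The list lengths, and the number of sets containing any one point, are at most a constant $B_k=B_k(s,t)$.

Both hold for $k=0$.

*The new sets.* Let $W_q$ consist of the members of $\mathcal W_{k+1}$ supported on $R_q$. Their patterns contain $q$, so are nonempty. For each pattern $T$ occurring in some $W_q$, choose $q_T\in T$ and create the set

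$$S_T=P_{q_T}\cap\bigcup\big\{R_q\cap\operatorname{cap}(z_\pi):\ q\in Q,\ \pi\in W_q,\ T(\pi)=T\big\},$$

where $z_\pi$ is the center of $\pi$. At the end of the stage, add $S_T$ to $L_q$ for each pattern $T$ occurring in $W_q$.

By Lemma 8, each list gains fewer than $M_k$ sets. By Lemma 7 and the definition of a pattern, each $\pi\in W_q$ gives $S_{T(\pi)}$ mass at least $1/2$. Hence $\pi$ is not supported on the new residual, and the first invariant is preserved.

*Bounded overlap.* Here $R_q$ and $L_q$ refer to the start of the stage. Let $K=\lceil\max\{B_k,M_k\}/\kappa\rceil$, and take $K'$ from the sunflower lemma with $a=B_k$.

Suppose that $x$ lies in $K'$ new sets. Then there are queries $q_i$ and witnesses $\pi_i\in W_{q_i}$, with different patterns and with centers $z_i$, such that $x\in R_{q_i}\cap\operatorname{cap}(z_i)$. Pass to $K$ indices whose lists $L_{q_i}$ form a sunflower.

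Each $\pi_i$ is supported on $P_{q_i}$, so Lemma 5 applies. Combining it with $\langle y,q\rangle\le t+2\cdot\mathbf 1[y\notin N_q]$ and $\pi_i(A_{q_j})\le\eta/8$ gives

$$\frac1{K^2}\sum_{i,j}\pi_i(P_{q_j})\ge\frac\eta2-\frac\eta8.$$

A point $y\in R_{q_i}$ lies in no set of the core. It lies in at most $B_k$ old sets, and each of those appears in at most one of the $K$ lists. So for all but $B_k$ values of $j$, $y\in P_{q_j}$ implies $y\in R_{q_j}$. Therefore

$$\frac1{K^2}\sum_{i,j}\pi_i(R_{q_j})\ge\frac{3\eta}8-\frac{B_k}K\ge2\kappa.$$

For some $j$, at least $\kappa K\ge M_k$ indices $i$ must then satisfy $\pi_i(R_{q_j})\ge\kappa$. This contradicts Lemma 8. We may therefore take $B_{k+1}=B_k+\lceil M_k\rceil+K'$.

*The final residual.* Since $J\ell>1$, the final $R_q$ supports no $\theta_J$-witness. If $\mu(R_q)>0$, Lemma 6 gives $S\subseteq R_q$ with $\mu(S)\ge c(\theta_J)\mu(R_q)$ on which the conditional measure is $\theta_J$-flat. That measure is not a witness, so $\theta_J\mu(S)<\|\mu\|_Q$. Taking $m\ge\max\{B_J,1/(\theta_Jc(\theta_J))\}$ completes the proof. □

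The covering sets need not be homogeneous for the queries that use them. We deal with this by recursing inside each set, with the perceptron update as the measure of progress. For a Boolean matrix $G$, write $G_q=\{x:G(x,q)=1\}$ and

$$\operatorname{Err}_q(G)=(P_q\setminus G_q)\cup(N_q\cap G_q).$$

**Theorem 10** (Sparse factorization)**.** *For every wide pair $(s,t)$ there is a constant $b$ with the following property. Every instance admits a $b$-sparse Boolean matrix $G$ such that, for every $q\in Q$ and every nonnegative measure $\mu$ on $X$,*

$$\mu(\operatorname{Err}_q(G))\le b\,\|\mu\|_Q.$$

*Proof.* We treat the pair and its reflection together. By induction on $h$, we obtain a constant $b_h$ for all instances in which $X$ has a vector $w$ with $\|x-w\|^2<h\gamma^2$ for every $x\in X$. For $h=0$ the set $X$ is empty. Any $h>\gamma^{-2}$ covers all instances, with $w=0$.

Let $Q_-=\{q\in Q:\langle w,q\rangle\le(s+t)/2\}$. If $q\in Q_-$ and $x\in P_q$, then $\langle x-w,q\rangle\ge\gamma$, so

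$$\|x-w-\gamma q\|^2\le\|x-w\|^2-\gamma^2<(h-1)\gamma^2.$$

Apply Lemma 9 to $(X,Q_-)$, with $m$ an integer. By its first property, the induction hypothesis applies to $(S,Q_-)$ for each $S\in\mathcal S$. Let $G^S$ be the resulting matrix, extended by zero outside $S$. Define

$$G(x,q)=1-\prod_{S\in L_q}\big(1-G^S(x,q)\big).$$

A mistake of $G$ is either an uncovered point of $P_q$, or a mistake of $G^S$ inside some $S\in L_q$. The total mass of these is at most $(m+mb_{h-1})\|\mu\|_Q$.

For sparsity, let $F_j(x,q)=G^S(x,q)$ where $S$ is the $j$th member of $L_q$, and let $F_j(x,q)=0$ if there is no such member. Give each $S$ its own block of coordinates. A point then uses at most $m$ blocks and a query uses at most one, so $F_j$ is $mb_{h-1}$-sparse. Hence $G=1-\prod_{j\le m}(1-F_j)$ is $(1+(1+mb_{h-1})^m)$-sparse.

For $Q\setminus Q_-$, reflect, apply the same construction, and take the complement. Concatenating the two factorizations completes the induction. □

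**Corollary 11.** *Let $(s,t)$ be wide, and let $G$ be the matrix of a total instance. In particular, $G$ may be any concept class with margin $\gamma>1/7$. With $b=b(s,t)$ an integer as in Theorem 10:*

1. *$G$ is $b$-sparse, so $\gamma_2(G)\le b$;*
2. *$G$ is realized by halfspaces in dimension $(2b+1)^b$;*
3. *its counts have an $\epsilon$-private, $(2b^2\epsilon^{-1}\log(b/\beta),\beta)$-accurate mechanism.*

*Proof.* Since $\|\mu\|_Q=0$ for every $\mu$, the matrix of Theorem 10 makes no mistakes. This proves (1).

For (3), release $\sum_i u(x_i)$ with Laplace noise of scale $2b/\epsilon$ in each coordinate. The inner product with $v(q)$ involves at most $b$ noise variables, and a union bound applies.

For (2), we follow the principle that boundedly many equality tests give bounded sign-rank (Hatami et al., 2022). Identify the coordinates with distinct real numbers. Pad each $u(x)$ with dummy coordinates so that it has exactly $b$ ones, at positions $i_1,\dots,i_b$.

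Let $p_q$ be a polynomial of degree less than $b$ that interpolates $v(q)$ on its support. Let $h_q(y)=\prod_{i:v_i(q)\ne0}(y-i)^2$. For large enough $\Lambda$, the expression

$$\sum_{j=1}^b\frac{p_q(i_j)}{1+\Lambda h_q(i_j)}-\frac12$$

has sign $2G(x,q)-1$ for all $x,q$. Clearing the positive denominators gives a polynomial of degree at most $2b$ in each $i_j$. This is a linear function of $(2b+1)^b$ monomials that depend only on $x$. □

## 4. MECHANISM FOR FINITE DOMAINS

When the slabs contain data, the mistakes of $G$ must be corrected. Estimates with constant relative error are enough for this. Ghazi et al. (2025) obtain such estimates with polylogarithmic additive error when $\delta>0$. We include a short variant for $\delta=0$ to keep the argument self-contained, and claim no priority for it.

**Lemma 12.** *Let $\mathcal F$ be a nonempty family of subsets of a finite set $X$, and let $0<\zeta\le1/2$. There is an $\epsilon$-private mechanism returning a nonnegative measure $\hat\mu$ such that, with probability at least $1-\beta$, all $F\in\mathcal F$ satisfy*

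$$|\hat\mu(F)-\mu(F)|\le\zeta\mu(F)+\frac2\zeta\left(1+\frac{2\log(n|X|)}\epsilon\log\frac{4|\mathcal F|}\beta\right).$$

*Proof.* A finite word $\omega$ over the alphabet $\mathcal F\times\{\pm1\}$ defines a function $h_\omega$ on $X$ as follows. Start from zero. For each letter $(F,\sigma)$, add $\sigma\zeta\mathbf 1_F$ and clip to the interval $[-\log|X|,\log n]$. Define

$$\Phi(\omega)=\sum_{x\in X}\big(\mu(x)h_\omega(x)-e^{h_\omega(x)}\big),\qquad\lambda=\frac\epsilon{2\log(n|X|)}.$$

Sample $\omega$ with probability proportional to $(4|\mathcal F|)^{-|\omega|}e^{\lambda\Phi(\omega)}$, and return $\hat\mu=e^{h_\omega}$. These weights are summable because $\Phi$ is bounded. The sensitivity of $\Phi$ is at most $\log(n|X|)$, so this exponential mechanism is $\epsilon$-private.

Let $g=\lambda^{-1}\log(4|\mathcal F|/\beta)$. Call a word *bad* if appending some letter raises $\Phi$ by more than $g$. The extended word is then at least $1/\beta$ times as likely as the original. Different words have different one-letter extensions, so the bad words have total probability at most $\beta$.

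Now take a word that is not bad. Clipping from above cannot lower the score, because $\mu(x)\le n$. Clipping from below lowers it by at most $1/|X|$ per point. The two letters for $F$ therefore give

$$\zeta\mu(F)-(e^\zeta-1)\hat\mu(F)\le g,\qquad(1-e^{-\zeta})\hat\mu(F)-\zeta\mu(F)\le g+1.$$

The claim follows from $\zeta/(e^\zeta-1)\ge1-\zeta$ and $\zeta/(1-e^{-\zeta})\le1+\zeta$. □

Theorem 10 measures mistakes against the heaviest slab in the query set. The mechanism therefore groups together queries whose slabs have similar mass.

---

**Algorithm 1** MarginCount-Finite

**Inputs:** instance $(X,Q)$; database of $n$ points of $X$; wide pair $(s,t)$ with constant $b$; parameters $\epsilon,\beta$.

1. Run Lemma 12 on $\{A_q:q\in Q\}$ with parameters $\epsilon/3$, $\beta/3$ and $\zeta=1/2$. Call its output $\mu_1$ and its additive error bound $E_1$.
2. Assign $q$ to $Q_j$ for the least $j\ge0$ with $2^j\ge\min\{n,\mu_1(A_q)+E_1\}$. There are at most $H=\lceil\log_2n\rceil+1$ groups.
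3. Apply Theorem 10 to each $(X,Q_j)$, and concatenate the results into one factorization $G(x,q)=\langle u(x),v(q)\rangle$.
4. Let $\hat u$ be $\sum_iu(x_i)$ plus Laplace noise of scale $6bH/\epsilon$ in each coordinate.
5. Run Lemma 12 with parameters $\epsilon/3$, $\beta/3$ and $\zeta=1/(12b+1)$ on the sets $P_q\setminus G_q$, $N_q\cap G_q$, $A_q\setminus G_q$ and $A_q\cap G_q$, for $q\in Q$. Call its output $\mu_2$ and its additive error bound $E_2$.
6. Return, for each $q$,
$$a(q)=\langle\hat u,v(q)\rangle+\mu_2(P_q\setminus G_q)-\mu_2(N_q\cap G_q)+\tfrac12\mu_2(A_q\setminus G_q)-\tfrac12\mu_2(A_q\cap G_q).$$

---

**Theorem 13** (Privacy of MarginCount-Finite)**.** *Algorithm 1 is $\epsilon$-private.*

*Proof.* Only steps 1, 4 and 5 read the database. Each $u(x)$ has at most $bH$ ones, so the sum in step 4 has $\ell_1$-sensitivity at most $2bH$. Each of the three steps is therefore $\epsilon/3$-private given the earlier outputs. □

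**Theorem 14** (Accuracy of MarginCount-Finite)**.** *Let $\epsilon\le1$. With probability at least $1-\beta$, Algorithm 1 answers all queries in $Q$ with error*

$$O_{s,t}\!\left(\frac1\epsilon\log^2\frac{n|X||Q|}\beta\right).$$

*Proof.* Except with probability $\beta$, both calls to Lemma 12 succeed and, for all $q$,

$$|\langle\hat u,v(q)\rangle-\mu(G_q)|\le E_0:=\frac{6b^2H}\epsilon\log\frac{3b|Q|}\beta.$$

Work on this event, and fix $q\in Q_j$. Every $q'\in Q_j$ has $\mu(A_{q'})\le2^{j+1}$. Also $2^j\le2(\mu_1(A_q)+E_1)\le3\mu(A_q)+4E_1$. Theorem 10 holds for every measure, so

$$\mu(\operatorname{Err}_q(G))\le b\big(6\mu(A_q)+8E_1\big).$$

If every term in step 6 were exact, the answer would be the midpoint $\mu(P_q)+\frac12\mu(A_q)$. The actual answer differs from it by at most

$$E_0+3E_2+\zeta\Big(\mu(\operatorname{Err}_q(G))+\tfrac12\mu(A_q)\Big)\le E_0+3E_2+E_1+\tfrac12\mu(A_q).$$

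Definition 2 allows the last term. The error is thus at most $E_0+E_1+3E_2$. □

## 5. RANDOM FEATURES AND AN UPPER BOUND ON THE OPTIMAL ERROR

To remove the dependence on the domain, we run Algorithm 1 in a random feature space.

**Lemma 15.** *For $\xi,\beta\in(0,1)$ and $n\ge2$, there are a dimension $k=O_\xi(\log(n/\beta))$ and a subset $U$ of the unit ball of $\mathbb R^k$, with $\log|U|=O_\xi(k)$, for which the following holds. For every $d$ there is a data-independent random map $\hat\phi$ from the unit ball of $\mathbb R^d$ to $U$. For any $n$ fixed vectors, it preserves all pairwise inner products within $\xi$ with probability at least $1-\beta$.*

*Proof.* Put $\xi'=\xi/7$. With the stated probability, a Gaussian projection to dimension $k$ preserves the inner products within $\xi'$ and keeps the norms at most $1+\xi'$ (Johnson and Lindenstrauss, 1984). Round to the nearest point of a $\xi'$-net $U$ of the unit ball, with $|U|\le(3/\xi')^k$. Each vector moves by at most $2\xi'$, so each inner product changes by at most a further $6\xi'$. □

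**Theorem 16** (Upper bound for wide margins)**.** *Let $(s,t)$ be wide and $\epsilon\le1$. In every dimension $d$ there is an $\epsilon$-private, $(E,\beta)$-accurate mechanism for the unit ball of $\mathbb R^d$ with*

$$E=O_{s,t}\big(\epsilon^{-1}\log^2(n/\beta)\big).$$

*Proof.* Choose $\xi>0$ so that $(s-\xi,t+\xi)$ is still wide. Draw $\hat\phi$ from Lemma 15 for $n+1$ vectors and failure probability $\beta/2$. Run Algorithm 1 on the mapped database with $X=Q=U$, the new thresholds, and failure probability $\beta/2$. Publish its answers together with $\hat\phi$, and answer $q$ by $a(\hat\phi(q))$.

For each fixed $\hat\phi$, neighbors map to neighbors, so Theorem 13 gives privacy. Now fix a query and suppose that $\hat\phi$ succeeds on it and on the database. Entries on either side of $q$ stay on the same side of $\hat\phi(q)$. The new interval of exact answers is then contained in the original one, and Theorem 14 applies. □

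*Remark 17.* The same proof handles the queries $K(\cdot,q)$ for any continuous translation-invariant kernel with $K(x,x)=1$. One replaces the Gaussian projection by random Fourier features (Rahimi and Recht, 2008) and publishes the frequencies, as in Rubinstein et al. (2009). These features have norm one, and Hoeffding's inequality controls their inner products.

For example, take $K(x,y)=2^{-\|x-y\|^2/r^2}$. Counting in Euclidean balls of radius $r$, relaxed to $cr$, corresponds to the pair $(1/2,2^{-c^2})$. This pair is wide when $c>\sqrt3$. In that range, Theorem 16 replaces the polynomial error of Andoni et al. (2023) by $O(\epsilon^{-1}\log^2n)$ and removes their multiplicative error.

## 6. LOWER BOUNDING THE FACTORIZATION NORM AND THE OPTIMAL ERROR

Our hard instances come from subsets of a Hamming cube with a gap in their distances. An *$(N,\Delta,c)$-configuration* is a pair of $N$-element sets $V_0,V_1$ in a Hamming cube, with the metric rescaled, such that:

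- every distance between $V_0$ and $V_1$ is either $1$ or at least $c$;
- the bipartite graph of pairs at distance $1$ is $\Delta$-regular;
- two vertices of this graph have at most two common neighbors.

The even and odd vertices of $\{0,1\}^\Delta$ form a $(2^{\Delta-1},\Delta,3)$-configuration. A slightly smaller gap permits a much larger degree.

We use the following bound of Serre (1991) and Sørensen (1991). A nonzero homogeneous polynomial of degree $1\le j\le r$ in $k\ge2$ variables over $\mathbb F_r$ is nonzero on at least a fraction $(r+1-j)(r-1)/r^2$ of $\mathbb F_r^k$.

**Lemma 18.** *For each $c\in(1,3)$ there is an $a>0$ such that, for all large $n$, some $(N,\Delta,c)$-configuration has $N\le n$ and $\Delta\ge\exp((\log n)^a)$.*

*Proof.* Fix $r=2^h\ge4$ with $1+2(r-1)(r-2)/r^2\ge c$, and let $\Omega=\mathbb F_r^k$. For a linear form $f$ on $\Omega$, let $e_f\in\mathbb F_2^{\Omega\times\mathbb F_r}$ be the indicator of its graph. Let $V_0$ and $V_1$ consist of the sums of an even and an odd number of these vectors, respectively. They have equal size $N$. Divide Hamming weights by $|\Omega|$, so that each $e_f$ has weight $1$.

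*The gap.* Let $v=\sum_{f\in T}e_f$ with $|T|$ odd, and suppose that $v$ is not of the form $e_f$. Put $g=\sum_{f\in T}f$ and $u=v+e_g\ne0$. The power sums

$$p_j(\omega)=\sum_{y\in\mathbb F_r}u(\omega,y)\,y^j=g(\omega)^j+\sum_{f\in T}f(\omega)^j$$

are homogeneous of degree $j$, with the convention $0^0=1$. We have $p_0=p_1=0$ and $p_2=p_1^2=0$. Vandermonde matrices are invertible, so there is a least $j$ with $p_j\ne0$, and $3\le j\le r-1$.

Wherever $p_j(\omega)\ne0$, the row $u(\omega,\cdot)$ is nonzero and its first $j$ power sums vanish. By Vandermonde again, it has at least $j+1$ ones. So $v(\omega,\cdot)$ has at least $j$ ones. Every other row of $v$ has odd weight. Hence the rescaled weight of $v$ is at least

$$1+(j-1)\frac{(r+1-j)(r-1)}{r^2}\ge1+\frac{2(r-2)(r-1)}{r^2}\ge c.$$

It follows that the graph at distance $1$ has degree $\Delta=r^k$.

*Common neighbors.* Two distinct linear forms agree on a fraction $1/r$ of $\Omega$. Since $r\ge4$, no graph is covered by three others, so four distinct vectors $e_f$ cannot sum to zero. Two vertices therefore have at most two common neighbors.

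*Size.* For each $y$, the function $\omega\mapsto e_f(\omega,y)$ is a product of $h$ affine functions of the $hk$ bits of $\omega$. Hence $\log_2N\le r(hk+1)^h$. Take the largest $k$ for which this bound is at most $\log_2n$. Any $a<1/h$ then works. □

**Lemma 19.** *Suppose that the matrix $A$ of a total instance is the adjacency matrix of an $(N,\Delta,c)$-configuration. Then $\gamma_2(A)\ge\sqrt{\Delta/3}$. Moreover, if $n\ge N$ and $\Delta$ is large enough, every $(1,10^{-5})$-differentially private, $(E,1/100)$-accurate mechanism for the instance has $E=\Omega(\sqrt\Delta)$.*

*Proof.* Index the rows by queries. The diagonal entries of $A^\top A$ equal $\Delta$, its other entries are at most two, and its row sums are $\Delta^2$. So $\|A^\top A\|_F^2\le3N\Delta^2$. Hölder's inequality for the singular values gives

$$N\gamma_2(A)\ge\|A\|_{\mathrm{tr}}\ge\frac{\|A\|_F^3}{\|A^\top A\|_F}\ge N\sqrt{\Delta/3}.$$

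For the second claim, fix a point $x_*$ and delete the $\Delta$ rows adjacent to it. Since $N\ge\binom\Delta2$, at least $N/2$ rows remain. Continue to call the matrix $A$.

Let $\vartheta=10^{-5}$ and draw independent bits $z_1,\dots,z_N$ with mean $\vartheta$. Entry $i$ of the database is the $i$th point if $z_i=1$. All other entries are $x_*$. The true answers to the remaining queries are $Az$. Put

$$Z_i=\frac{z_i-\vartheta}{\sqrt{\vartheta(1-\vartheta)}},\qquad Y=\frac{AZ}{\sqrt\Delta},\qquad w=\mathbb E[Z\mid\text{response}],\qquad\Sigma=\mathbb E\,ww^\top\preceq I.$$

*Accuracy makes $\Sigma$ large.* We have $\mathbb EY_q^2=1$, and $\mathbb EY_q^4\le4$ for large $\Delta$. By Hölder's inequality, $\mathbb E|Y_q|\ge1/2$.

Suppose that $E\le\sqrt{\vartheta(1-\vartheta)\Delta}/40$. Then the response estimates $Y_q$ within $1/40$, except with probability $1/100$. By Cauchy–Schwarz, the sign $\sigma_q$ of this estimate satisfies

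$$\mathbb E\,\sigma_qY_q\ge\tfrac12-2\sqrt{1/100}-\tfrac2{40}=\tfrac14.$$

Since $\sigma_q$ is a function of the response, $\mathbb E(Aw)_q^2\ge\Delta/16$. Summing over the rows,

$$\frac{N\Delta}{32}\le\operatorname{tr}(A^\top A\,\Sigma)\le\|A^\top A\|_F\|\Sigma\|_F\le\Delta\sqrt{3N\operatorname{tr}\Sigma}.$$

Thus $\operatorname{tr}\Sigma\ge N/3072$.

*Privacy makes $\Sigma$ small.* Let $p_0,p_1$ be the densities of the response given $z_i=0$ and $z_i=1$. By Bayes' rule,

$$\mathbb Ew_i^2=\int\frac{\vartheta(1-\vartheta)(p_1-p_0)^2}{\vartheta p_1+(1-\vartheta)p_0}.$$

Where $p_1\le6p_0$, the integrand is at most $25\vartheta p_0$. On the complement $O$ it is at most $p_1$. With $\delta=10^{-5}$, privacy gives

$$\int_Op_1\le e\int_Op_0+\delta\le\frac12\int_Op_1+\delta.$$

So $\mathbb Ew_i^2\le25\vartheta+2\delta<1/3072$ for every $i$, a contradiction. □

**Theorem 20** (Lower bounds at and below the threshold)**.**

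1. *If $(s,t)$ is not wide, the matrices of total instances have unbounded $\gamma_2$.*
2. *If $(s,t)$ is narrow, there is an $a>0$ such that for all large $n$ the following holds. Some total instance in dimension $O(\log n)$, with at most $n$ points and $n$ queries, has $\gamma_2\ge\exp((\log n)^a)$. On it, every $(1,10^{-5})$-differentially private, $(E,1/100)$-accurate mechanism has $E\ge\exp((\log n)^a)$.*

*Proof.* Reflection complements the matrix. This changes $\gamma_2$ by at most one and does not change the optimal error. So we may assume $t\ge\psi(s)$ in (1) and $t>\psi(s)$ in (2).

Let $\lambda=\max\{s,1/2\}$ and $\rho=\max\{0,(1-2s)/3\}$. For a rescaled Hamming metric $D$, the function $\lambda^{D(x,y)}$ is a product of positive semidefinite kernels, one per coordinate. It therefore equals $\langle\phi(x),\phi(y)\rangle$ for some unit vectors $\phi(x)$.

Given a configuration, map $x\in V_0$ to the point $(\sqrt{1-\rho}\,\phi(x),\sqrt\rho)$. Map $y\in V_1$ to the query $(\sqrt{1-\rho}\,\phi(y),-\sqrt\rho)$. These are unit vectors with inner product

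$$g_s(D)=(1-\rho)\lambda^D-\rho.$$

This function decreases in $D$, and direct substitution gives $g_s(1)=s$ and $g_s(3)=\psi(s)$.

For (1), the hypercube configurations yield total instances of arbitrarily large degree, and Lemma 19 applies.

For (2), continuity gives $s'\in(s,1)$ and $c\in(1,3)$ with $g_{s'}(c)<t$. Embed the configuration of Lemma 18 using $s'$. Then apply Lemma 15 with $\xi<\min\{s'-s,\,t-g_{s'}(c)\}$ to reduce the dimension. The result is a total instance for $(s,t)$ whose matrix is the adjacency matrix. Lemma 19 gives both bounds, after decreasing $a$. □

For a symmetric margin $\gamma\le1/2$, wideness reads $-\gamma<(3\gamma-1)/4$, and every larger margin is wide. So a margin $\gamma$ forces bounded $\gamma_2$ if and only if $\gamma>1/7$. Polylogarithmic error for private halfspace counting is possible above $1/7$ and impossible below it.

## 7. CONCLUSION & OPEN PROBLEMS

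We have identified the margins that force a concept class to have a bounded exact factorization. The same curve separates polylogarithmic from superpolylogarithmic error in private halfspace counting. On the favorable side, both results follow from one structure theorem, which also bounds the dimension of the class.

Several points are not settled here. The constant $b(s,t)$ is very large, and we give no bound on running time. On the boundary curve, the hypercube forces error $\Omega(\sqrt{\log n})$, but we do not know whether polylogarithmic error is possible. For narrow pairs, we do not know whether the error must always be polynomial in $n$. Finally, our lower bounds concern factorization and privacy, and do not show that $1/7$ is also the threshold for bounded dimension.
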